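# VARIANCE-CONSTRAINED MINIMAX BIAS OVER ALL ESTIMATES OF LOCATION

Claude

*Autonomous unpublished manuscript*

In 1993, Martin and Zamar found the monotone M-estimate of location with the smallest maximum bias over an ε-contaminated normal family, subject to a constraint on Gaussian efficiency. They also reported that the conflict between the two criteria disappears outside the class of M-estimates. We ask what happens when the asymptotic variance is bounded uniformly over the same family on which the bias is maximized. The scale is assumed known. For every $\varepsilon<1/2$, we express the minimax bias among all translation equivariant estimates through the lengths of shortest paths inside the contamination model. For $\varepsilon\le 0.1$, and for variance bounds between Huber's minimax variance and an explicit value exceeding $\pi/2$, we solve the path problem exactly. In this range the conflict is real, and the minimax bias is the integral of the optimal values of Hampel's local problem, posed afresh as the contamination is moved from $-\infty$ to $+\infty$. No monotone M-estimate attains this value, and Hampel's own bound is recovered as $\varepsilon\to0$.

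## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from a member of

$$\mathscr F_\mu=\{(1-\varepsilon)\Phi(\cdot-\mu)+\varepsilon H:\ H\text{ arbitrary}\},\qquad 0<\varepsilon<1/2,$$

where $\Phi$ is the standard normal distribution, with density $\varphi$. Put $\kappa=\varepsilon/(1-\varepsilon)$. Huber (1964) showed that the median minimizes the maximum asymptotic bias, with value $B_{\rm MED}=\Phi^{-1}\{(1+\kappa)/2\}$.

Martin and Zamar (1993) determined how much additional bias a monotone M-estimate must accept in exchange for a given efficiency at $\Phi$. Their last section contains an example, due to a referee, of an estimate which is fully efficient at $\Phi$ and whose maximum bias is arbitrarily close to $B_{\rm MED}$. They answer it by observing that M-estimates also control the variance under symmetric contamination. This exchange suggests a question. If bias and variance are both controlled over all of $\mathscr F_\mu$, is there a trade-off which no estimate can escape, and what is it?

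By an estimate we mean any sequence $T=(T_n)$ of measurable, translation equivariant statistics. Its maximum bias and maximum variance are

$$B(T)=\inf\Big\{b:\ \sup_{F\in\mathscr F_0}P_F(|T_n|>b)\to0\Big\},$$

$$V(T)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathscr F_0}\ \inf_t\ E_F\min\{n(T_n-t)^2,M\}.$$

For a uniformly asymptotically normal estimate, $V(T)$ is the supremum of the usual asymptotic variances. The truncation disregards the rare samples on which an estimate breaks down. Our problem is to find

$$B^*(v)=\inf\{B(T):\ V(T)\le v\}.\tag{1.1}$$

Theorem 1 gives a geometric formula for $B^*(v)$, valid for all $\varepsilon$ and $v$. Theorem 2 evaluates it. Let $L(c)=\varphi(c)-c\Phi(-c)$, let $k$ solve $2L(k)=\kappa k$, and put

$$v_H=\frac{1+\kappa}{2\Phi(k)-1},\qquad v_1=\frac\pi2\Big(1+\frac\kappa3\Big).$$

Here $v_H$ is Huber's minimax variance, and $B^*(v)=\infty$ below it. For $\varepsilon\le0.1$ and $v_H<v\le v_1$ we prove that

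$$B^*(v)=\frac12\int_0^\kappa\gamma_v(z)\,dz,\tag{1.2}$$

where $\gamma_v(z)$ is the value of Hampel's problem at

$$F_z=(1-\varepsilon)\{\Phi+z\delta_{\infty}+(\kappa-z)\delta_{-\infty}\}.$$

For $\varepsilon\le0.1$ and $v>v_1$, we show that $B^*(v)$ lies between $B_{\rm MED}$ and $e^{4\kappa^2}B_{\rm MED}$.

Earlier solutions of bias–variance problems in this model restrict the estimate. Hampel (1968) and the mean squared error theory of Rieder (1994) treat infinitesimal contamination and estimates with an influence function. For fixed $\varepsilon$, Collins (1986) finds the maximum variance of trimmed means. The closest work is Fraiman, Yohai and Zamar (2001), who optimize functions of bias and variance over the full family among M-estimates. He and Simpson (1993) give bias bounds for general estimates without a variance constraint, and Huber (1968) treats all estimates under a coverage criterion.

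Theorem 1 is an analog of the formula of Low (1995) for linear functionals on convex sets in Gaussian white noise. Our model is not convex, and distance must be measured inside it. Derumigny and Schmidt-Hieber (2023) give general lower bounds for bias–variance trade-offs. Jaffe, Yang, García Trillos and Sen (2026) treat geometrically a different trade-off, between the variance of unbiased estimates and their sensitivity to small displacements of the data.

## 2. Minimax bias and shortest paths.

### 2.1. *A lower bound.*

Let $d(F,G)=2\arccos\int\sqrt{dF\,dG}$ be the Fisher–Rao distance. A smooth path with Fisher information $I(t)$ has length $\int\sqrt{I(t)}\,dt$. Put $\mathscr U=\bigcup_\mu\mathscr F_\mu$, and let $\Lambda(\theta)$ be the infimum of the lengths of paths from $\mathscr F_0$ to $\mathscr F_\theta$ which stay in $\mathscr U$. This is an even function of $\theta$. Define

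$$b(v)=\tfrac12\sup_{\theta\ge0}\{\theta-\sqrt v\,\Lambda(\theta)\}.$$

**LEMMA 1.** *If $V(T)\le v$, then $B(T)\ge b(v)$.*

PROOF. Let $G_s$, $0\le s\le\ell$, be such a path, parametrized by arc length. Fix $v'>v$ and a small $u>0$. For all large $n$, equivariance gives numbers $t_s$ with

$$E_s\min\{n(T_n-t_s)^2,4/u^2\}\le v'\quad\text{for all }s.$$

Let $Y=\exp(iu\sqrt n\,T_n)$ and $\chi(s)=E_sY$. Since $1-\cos x\le\min(x^2,4)/2$,

$$\operatorname{Re}\{\chi(s)e^{-iu\sqrt n\,t_s}\}\ge1-u^2v'/2,\qquad E_s|Y-\chi(s)|^2\le u^2v'.$$

The $L^2$ distance between the root densities of $G_s^n$ and $G_r^n$ is at most $\sqrt n|r-s|/2$. By the Cauchy–Schwarz inequality,

$$|\chi(r)-\chi(s)|\le\tfrac12\sqrt n|r-s|\big\{(E_s|Y-\chi(s)|^2)^{1/2}+(E_r|Y-\chi(s)|^2)^{1/2}\big\}.$$

Letting $r\to s$ shows that $\chi$ has Lipschitz constant $u\sqrt{nv'}$. A continuous version of $\arg\chi$ therefore changes by at most $u\sqrt{nv'}\,\ell/(1-u^2v'/2)$.

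Let $m(s)$ be the average of the quantiles of $T_n$ under $G_s$ between levels $1/4$ and $3/4$. It is continuous in $s$, and Markov's inequality gives $|m(s)-t_s|\le3\sqrt{v'/n}$. For small $u$, the real part of $\chi(s)e^{-iu\sqrt n\,m(s)}$ is thus positive for every $s$. Hence

$$m(\ell)-m(0)\le\frac{\sqrt{v'}\,\ell}{1-u^2v'/2}+\frac{\pi}{u\sqrt n}.$$

The lower limit of the left side is at least $\theta-2B(T)$. Let $n\to\infty$, $u\to0$ and $v'\to v$. □

### 2.2. *Attaining the bound.*

We replace paths by chains whose cost can be estimated from data. For an integer $R$, let $\mathscr C_R$ be the partition of the line by the multiples of $2^{-R}$ in $[-R,R]$. Let $d_{R,m}(F,G)$ be the distance $d$ between the distributions induced on $m+\mathscr C_R$. Let $\mathscr F_\mu^R$ be the open $1/R$-neighborhood of $\mathscr F_\mu$ in the supremum norm.

An *$R$-chain* is a sequence $(\mu_j,G_j)$, $0\le j\le N$, with $G_j\in\mathscr F^R_{\mu_j}$ and $\|G_{j+1}-G_j\|_\infty\le1/R$. Its *cost* is

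$$\sum_{j<N}\ \sup_{|m-\mu_j|\le R}d_{R,m}(G_j,G_{j+1}).$$

Comparing medians shows that $|\mu_{j+1}-\mu_j|\le C_0$ for all large $R$, where $C_0$ depends only on $\varepsilon$.

**LEMMA 2.** *Suppose $b=b(v)<\infty$ and $\eta>0$. For all large $R$, every $R$-chain satisfies*

$$\sqrt{v+\eta}\cdot\mathrm{cost}\ge|\mu_N-\mu_0|-2b-\eta.$$

PROOF. Fix $\Theta$. We first prove the inequality with $\sqrt v$ on the left, for chains with all $|\mu_j-\mu_0|\le\Theta$. If this fails along a sequence $R\to\infty$, we may assume that $\mu_0=0$, that $\mu_N\to\theta$, and that the costs $\ell_R$ tend to some $\ell$ with $\sqrt v\,\ell\le|\theta|-2b-\eta$.

Let $G^R(0)=G_0$. For $0<s\le1$, let $G^R(s)$ be the last member reached at cost at most $s\ell_R$. For fixed $r$, the partition $\mathscr C_R$ eventually refines $\mathscr C_r$, and the $d_{r,0}$-size of a single step tends uniformly to zero. Thus

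$$d_{r,0}(G^R(s),G^R(t))\le\ell|s-t|+o(1).$$

This remains true if $r\to\infty$ slowly enough. Along a subsequence, $G^R(s)$ converges weakly on $[-\infty,\infty]$ to some $G(s)$ for every rational $s$, and its discretization has the same limit. Since $d$ is weakly lower semicontinuous, $d(G(s),G(t))\le\ell|s-t|$.

Extend $G$ to $[0,1]$ by continuity. Each $G(s)$ dominates $(1-\varepsilon)\Phi(\cdot-\mu)$, as a measure, for some $|\mu|\le\Theta$. At the two ends one can take $\mu=0$ and $\mu=\theta$. Moving any mass at $\pm\infty$ to the origin gives a path in $\mathscr U$ of length at most $\ell$. This contradicts the definition of $b$.

Now cut a general chain whenever $\mu_j$ first differs by at least $\Theta-C_0$ from its value at the preceding cut. The first part applies to every piece. A completed piece has displacement $A\ge\Theta-C_0$, and $\sqrt{1+\eta/v}\,(A-2b-\eta)\ge A$ if $\Theta$ was chosen large. The loss $2b+\eta$ is therefore incurred only on the last piece. □

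**THEOREM 1.** *For $0<\varepsilon<1/2$ and $v>0$,*

$$B^*(v)=\tfrac12\sup_{\theta\ge0}\{\theta-\sqrt v\,\Lambda(\theta)\}.$$

*When this value is finite, the infimum in (1.1) is attained.*

PROOF. By Lemma 1 we need only construct an estimate when $b=b(v)<\infty$. Take $\eta$ and $R$ as in Lemma 2. On $\bigcup_\mu\mathscr F_\mu^R$ define

$$\tau(F)=\inf\{\mu_0+b+\sqrt{v+\eta}\cdot\mathrm{cost}\},$$

where the infimum is over the $R$-chains ending at $F$. This functional is equivariant. The trivial chain and Lemma 2 give $|\tau-\mu|\le b+\eta$ on $\mathscr F_\mu^R$. Appending one step gives

$$|\tau(F)-\tau(G)|\le\sqrt{v+\eta}\sup_{|m|\le R}d_{R,m}(F,G)\tag{2.1}$$

whenever $F,G\in\mathscr F_0^R$ and $\|F-G\|_\infty\le1/R$. In particular, $\tau$ is continuous.

Let a tilde denote convolution with a fixed centered normal law, so concentrated that $\|\tilde\Phi-\Phi\|_\infty<1/(2R)$. With $F_n$ the empirical distribution, set $T_n=\tau(\tilde F_n)$ when this is defined, and use the sample median otherwise. This estimate is measurable and equivariant, and $B(T)\le b+\eta$.

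For $F\in\mathscr F_0$, write $\sqrt n(F_n-F)=\mathbb B_n\circ F$, where $\mathbb B_n$ is a uniform empirical process. We may assume $\|\mathbb B_n-\mathbb B\|_\infty\to0$ in probability for a Brownian bridge $\mathbb B$ [Shorack and Wellner (1986), Chapter 3]. For bounded measurable $g$ on $[0,1]$ vanishing at both ends, let $Kg=\widetilde{g\circ F}$ and

$$\|g\|_F^2=\sup_{|m|\le R}\ \sum_{C\in m+\mathscr C_R}\frac{(Kg)(C)^2}{\tilde F(C)},$$

where $(Kg)(C)$ is the increment over $C$. The denominators are bounded below uniformly in $F$, so $\|g\|_F\le C_1\|g\|_\infty$. For absolutely continuous $g$, the Cauchy–Schwarz inequality gives $\|g\|_F\le\|g'\|_2$.

On the possible values $g$ of $\mathbb B_n$ with $\|g\|_\infty\le n^{1/4}$, put $\Gamma(g)=\sqrt n\,\tau(\tilde F+n^{-1/2}Kg)$. Bound the distance in (2.1) by the length of the straight segment between the two vectors of cell probabilities. This shows that $\Gamma$ has Lipschitz constant $\sqrt{v+2\eta}$ for $\|\cdot\|_F$, for all $n$ beyond a threshold independent of $F$. Extend $\Gamma$ to all $g$ with the same constant [McShane (1934)].

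The Gaussian Poincaré inequality states that a continuous functional with $|\Gamma(f+g)-\Gamma(f)|\le c\|g'\|_2$ satisfies $\operatorname{Var}\Gamma(\mathbb B)\le c^2$ [Bogachev (1998), Chapter 5]. Also, $\sqrt n\,T_n-\Gamma(\mathbb B)\to0$ in probability, uniformly in $F$. Hence $V(T)\le v+2\eta$.

Finally, use the estimate with $\eta=1/j$ for $n_j\le n<n_{j+1}$. Choose $n_j$ so large that for $n\ge n_j$, uniformly in $F$, this estimate has $P_F(|T_n|>b+1/j)\le1/j$ and its variance truncated at $M=j$ is at most $v+3/j$. The resulting sequence has $B\le b$ and $V\le v$. □

Translating Huber's least favorable distribution gives $\Lambda(\theta)\le\theta/\sqrt{v_H}$, so $B^*(v)=\infty$ for $v<v_H$. Moreover, $\mathscr F_0$ meets $\mathscr F_\theta$ exactly when $|\theta|\le2B_{\rm MED}$, so $B^*(v)\ge B_{\rm MED}$ for every $v$.

## 3. Explicit solution.

Throughout this section $\varepsilon\le0.1$ and $v_H<v\le v_1$. Thus $\kappa\le1/9$, $k>1.14$ and $v_H<1.5$.

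### 3.1. *A candidate solution via Hampel's problem.*

We begin with a heuristic. If a smooth equivariant functional has influence function $(1+\kappa)\chi$ at $F_z$, then $\int y\chi\varphi=1$, and its derivative in $z$ is $\chi(\infty)-\chi(-\infty)$. To keep the bias small one should minimize this derivative at each $z$. The remainder of the section proves that this prescription gives the right value.

Write $\langle g\rangle_z=\int g\varphi+zg(\infty)+(\kappa-z)g(-\infty)$. *Hampel's problem at $F_z$* is to minimize $\chi(\infty)-\chi(-\infty)$ over bounded nondecreasing $\chi$ subject to

$$\int y\chi\varphi=1,\qquad(1+\kappa)\langle\chi^2\rangle_z\le v.\tag{3.1}$$

For $0\le z\le\kappa$ and $0<\rho<\varphi(0)$, define $\alpha,\beta>0$ by

$$L(\beta)-z\beta=\rho=L(\alpha)-(\kappa-z)\alpha,\tag{3.2}$$

and let $\psi(y)=\max\{-\alpha,\min(y,\beta)\}$. We call $J=[-\alpha,\beta]$ the *window*. Put

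$$w=\alpha+\beta,\quad a=\Phi(\beta)-\Phi(-\alpha),\quad P_+=\Phi(-\beta)+z,\quad P_-=\Phi(-\alpha)+\kappa-z,$$

$$Q=\langle\psi^2\rangle_z,\qquad AV(z,\rho)=(1+\kappa)Q/a^2.$$

Direct calculation from (3.2) gives

$$\langle\psi\rangle_z=0,\quad\beta P_+=\varphi(\beta)-\rho,\quad\alpha P_-=\varphi(\alpha)-\rho,\quad Q=a-\rho w,\tag{3.3}$$

$$P_+d\beta=-d\rho-\beta\,dz,\quad P_-d\alpha=-d\rho+\alpha\,dz,\quad dQ=-2w\,d\rho+(\alpha^2-\beta^2)\,dz,\tag{3.4}$$

$$\rho w=\alpha L(\beta)+\beta L(\alpha)-\alpha\beta\kappa.\tag{3.5}$$

With $p(y)=\frac12(y+\alpha)(\beta-y)1_J(y)$, we also have

$$\psi^2=\alpha\beta+(\beta-\alpha)\psi-2p.\tag{3.6}$$

Replacing $z$ by $\kappa-z$ interchanges $\alpha$ and $\beta$. In the proofs of the next two lemmas we may therefore assume $z\ge\kappa/2$, so that $\alpha\ge\beta$. We write $c=w/2$, $u=(\alpha-\beta)/2$ and $q=\alpha/\beta$. Convexity of $\Phi(-t)$ for $t>0$ and (3.2) give

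$$(\alpha-\beta)\Phi(-c)\le L(\beta)-L(\alpha)\le\beta\kappa,\qquad\text{so}\quad q\le1+\kappa/\Phi(-c).\tag{3.7}$$

**LEMMA 3.** *The equation $AV(z,\rho)=v$ has a unique root $\rho_v(z)$, which is smooth in $(z,v)$. At this root put $\gamma_v(z)=w/a$. Then:*

(i) *$\max(\alpha,\beta)<k$ and $w\ge5.4\kappa$. If $v=v_1$, then $w\le9\kappa$.*

(ii) *$\psi/a$ is the unique solution of Hampel's problem, its value is $\gamma_v(z)$, and*

$$\gamma_v(z)=\max_\rho\frac{1-\sqrt{vQ(z,\rho)/(1+\kappa)}}{\rho},$$

*with the maximum at $\rho_v(z)$.*

(iii) *$d\log\gamma_v/dz=-(\alpha-\beta)/(2\rho)$.*

(iv) *$\theta(v)=\int_0^\kappa dz/\rho_v(z)$ tends to infinity as $v\downarrow v_H$.*

PROOF. By (3.3) and (3.4),

$$\partial_\rho\log AV=\frac{2\rho}{aQ}\{Q(P_-^{-1}+P_+^{-1})-w^2\}>0,\tag{3.8}$$

because $Q>\alpha^2P_-+\beta^2P_+$. Also, $w$ decreases to zero as $\rho$ increases to $\varphi(0)$.

At $\rho=k(z-\kappa/2)$ we have $\alpha=k$. Writing $a_k=2\Phi(k)-1$, we get from (3.5)

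$$a+\rho w-a_k=\Phi(\beta)-\Phi(k)+kL(\beta)-\beta L(k).$$

The right side and its derivative vanish at $\beta=k$, and its second derivative is $(k-\beta)\varphi(\beta)\ge0$. Thus $Q\le2a-a_k\le a^2/a_k$, that is, $AV\le v_H$.

Suppose next that $c<2.7\kappa$. By (3.7), $u/c\le\kappa/(0.764+\kappa)$, so $(1+\kappa)u^2/c^2\le0.162\kappa$. Using (3.6) and $\varphi\le\varphi(0)$,

$$AV\ge\frac\pi2(1+\kappa)\Big\{(1+\kappa)\Big(1-\frac{u^2}{c^2}\Big)-\frac43\varphi(0)c\Big\}>\frac\pi2(1+\kappa)(1-0.6\kappa)\ge v_1.$$

These facts give existence, uniqueness, smoothness and the first two bounds in (i).

Now suppose $c=4.5\kappa$. Symmetrizing about the midpoint of $J$ gives

$$2\int p\varphi\ge\tfrac43\varphi(0)c^3(1-c^2/10)e^{-u^2/2}\ge\tfrac73\kappa c^2(1-u^2/2).$$

Hence $Q\le c^2(1-4\kappa/3)e^{-u^2}$. For every window, Jensen's inequality gives

$$a\ge w\varphi(0)\exp(-c^2/6-u^2/2).\tag{3.9}$$

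Therefore $AV\le\frac\pi2(1+\kappa)(1-4\kappa/3)e^{c^2/3}\le\frac\pi2e^{0.27\kappa}<v_1$. This completes (i).

For $\chi$ satisfying (3.1), write $\psi=y+(\psi-y)$ and use monotonicity and (3.2). This gives the first inequality in

$$1-\rho\{\chi(\infty)-\chi(-\infty)\}\le\langle\chi\psi\rangle_z\le\sqrt{vQ/(1+\kappa)}=Q/a=1-\rho\gamma_v.$$

The second is the Cauchy–Schwarz inequality, and equality throughout holds exactly for $\chi=\psi/a$. The function maximized in (ii) has derivative $(\sqrt{v/AV}-1)/\rho^2$. This proves (ii).

By (3.3) and (3.4), $da=\frac12dQ+\frac12(\alpha^2-\beta^2)dz+\rho\,dw$. Along a level curve of $AV$ we have $\frac12dQ=(1-\rho w/a)\,da$. Substitution gives (iii).

Near $(\kappa/2,0)$ the function $AV$ is smooth and even in $z-\kappa/2$, and at that point it equals $v_H$. By (3.8), $\rho_v(z)^2\le C\{v-v_H+(z-\kappa/2)^2\}$ for $(z,v)$ near $(\kappa/2,v_H)$. This gives (iv). □

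### 3.2. *Motion of the window.*

From now on $\rho=\rho_v(z)$, and we write $\psi_z$ and $\gamma$ for the corresponding score and value. Put

$$e_+=1-\rho\,d\beta/dz,\qquad e_-=1+\rho\,d\alpha/dz.$$

Let $e$ be the affine function with $e(-\alpha)=e_-$ and $e(\beta)=e_+$, and let $\nu=p+e1_J$. By (3.4),

$$P_+(e_+-1)+P_-(e_--1)=\rho w.\tag{3.10}$$

Suppose the center moves as $\mu=t$ while $\dot z=-\omega\rho$. The derivative of $\psi_{z(t)}(x-t)$, as a function of $y=x-t$, is

$$\dot\psi=\omega\{e(\psi)-1\}-(\omega e+1-\omega)1_J,\qquad\langle\dot\psi\rangle_z=-a+\omega\rho w.\tag{3.11}$$

When $\omega=1$, the ends of the window $t+J$ move with velocities $e_\pm$, and (3.6) gives

$$\dot\psi+\tfrac12\psi^2=\text{constant}+\Big(\frac{\dot w}w-\frac{\alpha-\beta}2\Big)\psi-\nu.\tag{3.12}$$

Integrate against $y\varphi(y)$. The left side gives $\dot a$, and $\int y\psi\varphi=a$. By Lemma 3(iii),

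$$\int y\nu\varphi=a\Big(\frac{\dot\gamma}\gamma-\frac{\alpha-\beta}2\Big)=0.\tag{3.13}$$

**LEMMA 4.** *For every $z\in[0,\kappa]$:*

(a) *$e_\pm>0$.*

(b) *If $v=v_1$, then $e_\pm\ge1-\rho\gamma$.*

(c) *$w\exp\{-\max(\alpha,\beta)^2/2\}\ge4B_{\rm MED}$.*

PROOF. At $z=\kappa/2$, symmetry and (3.10) give $e_\pm>1$. For (a) and (b), assume then that $\alpha>\beta$, and put $\Delta=(\alpha^2-\beta^2)/2$. We first show that

$$q<1.625,\qquad q(2+\Delta)<4.\tag{3.14}$$

Since $\alpha<k$, we have $\kappa\alpha<2L(\alpha)$, and (3.7) gives

$$L(\beta)/L(\alpha)<1+2/q.\tag{3.15}$$

The logarithm of the left side is $\int_\beta^\alpha dt/m(t)$, where $m(t)=L(t)/\Phi(-t)$ is the decreasing mean residual life of the normal law. The product $tm(t)$ is the mean of the density proportional to $\exp\{-s-s^2/(2t^2)\}$ on $s>0$, so it increases to $1$. Consequently the left side of (3.15) exceeds $e^\Delta$, and it increases in each of $q$ and $\Delta$ when the other is fixed. Inequality (3.15) fails at the following three points.

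| $(\alpha,\beta)$ | $q$ | $\Delta$ | $L(\beta)/L(\alpha)$ | $1+2/q$ |
|---|---|---|---|---|
| (1.6, 1.17) | 1.3675 | 0.5956 | 2.566 | 2.463 |
| (1.26, 0.82) | 1.5366 | 0.4576 | 2.342 | 2.302 |
| (1.1375, 0.7) | 1.6250 | 0.4020 | 2.244 | 2.231 |

If $q\ge1.625$, the third row forces $\beta<0.7$. But then

$$\kappa\ge\int_1^q\Phi(-\beta s)\,ds\ge\{L(0.7)-L(1.1375)\}/0.7>0.113,$$

which is false. For $q\le1.368$ use $\Delta<\log(1+2/q)$. For $1.368\le q\le1.537$ use $\Delta<0.596$, and for $1.537\le q<1.625$ use $\Delta<0.458$. In each case (3.14) follows.

Define $\xi$ by $a/\{w\varphi(\beta)\}=1+\xi\Delta$, and put $E=(1-e^{-\Delta})/\Delta$. Then $1-\Delta/2\le E<1$. Averaging $e^{(\beta^2-y^2)/2}\ge1+(\beta^2-y^2)/2$ over $J$ gives

$$\xi\ge\frac{2-q}{3(q-1)}>0.$$

Integration by parts turns (3.13) into

$$\xi(e_+-e_-)=1+\xi\Delta-(1-e_-)E.$$

In particular, $e_+>e_-$ if $e_-\ge0$. Eliminating $e_+$ by (3.10) shows that, for any $r$, we have $e_-\ge1-r$ if and only if

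$$\xi\Big\{\frac{r(P_++P_-)+\rho w}{P_+}-\Delta\Big\}\ge1-rE.\tag{3.16}$$

The same equivalence holds with strict inequalities.

(a) By (3.5) and $\kappa\alpha<2L(\alpha)$,

$$\alpha\rho w\ge\alpha^2L(\beta)-\alpha\beta L(\alpha)\ge\varphi(\beta)-\varphi(\alpha).$$

For the last step, the difference of the two sides is convex in $\beta\in(0,\alpha]$ and vanishes with its derivative at $\beta=\alpha$. By (3.3), $(P_-+\rho w)/P_+\ge1/q$. Thus (3.16) holds strictly for $r=1$ provided

$$\frac{2-q}{3(q-1)}\Big(1+\frac1q-\Delta\Big)>\frac\Delta2.$$

This is equivalent to $q(2+\Delta)<4$.

(b) Take $r=\rho\gamma$. Since $c\le4.5\kappa\le1/2$, (3.7) gives $q\le1.361$. Hence $u\le0.153c$, $\Delta\le0.077$ and $\xi\ge0.59$. Further,

$$1-r=\frac{v_1a}{1+\kappa}\le\frac{v_1\{2\Phi(4.5\kappa)-1\}}{1+\kappa}\le0.562,$$

the middle bound being increasing in $\kappa$. Since $\langle\psi+\alpha\rangle_z=\alpha(1+\kappa)$ and $\int_J(y+\alpha)\varphi\ge aw/2$,

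$$\frac{P_+}{1+\kappa}\le\frac q{1+q}-\frac{1-r}{2v_1}\le0.271+0.306r.$$

Also, $r(P_++P_-)+\rho w=r(1+\kappa)$. As $r\ge0.438$, the left side of (3.16) is at least $0.59(1.081-0.077)>0.59$. The right side is less than $0.58$.

(c) We have $4B_{\rm MED}\le5.03\kappa<0.56$. If $\alpha\le0.375$, the claim follows from $w\ge5.4\kappa$. Otherwise use $w\ge1.615\alpha$, from (3.14). The function $1.615\alpha e^{-\alpha^2/2}$ is unimodal and exceeds $0.56$ at $0.375$. At $k$ it exceeds $6\kappa$, because $\varphi(k)\ge(1+k^2)L(k)=\kappa k(1+k^2)/2$. □

### 3.3. *The least favorable path.*

Let $z(t)$ solve $\dot z=-\rho_v(z)$ with $z(0)=\kappa$. It reaches zero at $t=\theta(v)$. Put $I=Q/(1+\kappa)$ and

$$\ell(v)=\int_0^{\theta(v)}\sqrt I\,dt=\int_0^\kappa\frac{\sqrt I}{\rho_v}\,dz.$$

By Lemma 3(ii), for all $v'\in(v_H,v_1]$,

$$\theta(v')-\sqrt v\,\ell(v')\le\int_0^\kappa\gamma_v(z)\,dz,\quad\text{with equality at }v'=v.\tag{3.17}$$

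**LEMMA 5.** *$\Lambda(\theta(v))\le\ell(v)$.*

PROOF. For $0\le t\le\theta(v)$ define

$$R_t(x)=\int_0^t\{\psi_{z(s)}(x-s)-(x-s)\}\,ds,\qquad f_t(x)=\varphi(x-t)\exp\Big\{R_t(x)-\min_sR_s(x)\Big\}.$$

Then $f_t(x)\ge\varphi(x-t)$ and $\partial_t\log f_t(x)=\psi_{z(t)}(x-t)$.

By Lemma 4(a), both ends of the window move to the right. If $x$ is in the window at time $t$, the integrand is therefore nonpositive before $t$ and nonnegative after $t$. Hence $f_t(x)=\varphi(x-t)$ on the window. The same equality holds to the left of the window at time $0$, and to its right at time $\theta(v)$.

Let $M_\pm(t)$ be the masses of $f_t$ on the two sides of the window. They are finite because the score is bounded, and

$$\dot M_+=\beta M_+-e_+\varphi(\beta),\qquad\dot M_-=-\alpha M_-+e_-\varphi(\alpha).$$

By (3.3), $P_\pm$ satisfy the same equations. Since $M_-=P_-$ initially and $M_+=P_+$ finally, $M_\pm=P_\pm$ throughout. Thus $(1-\varepsilon)f_t$ is a probability density in $\mathscr F_t$, and the path has Fisher information $I$. □

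### 3.4. *Optimality of the path.*

A competing path may move its normal component backward, or pass through distributions with several possible centers. We first reduce it to a simpler object.

The set $S(F)=\{\mu:F\in\mathscr F_\mu\}$ is compact and has diameter at most $2B_{\rm MED}$. Along a path in $\mathscr U$, these sets are bounded and have a closed graph. Consider a path of length $\ell$ from $\mathscr F_0$ to $\mathscr F_\theta$, $\theta>0$, and put $\mu_i=i\theta/N$. Let $G_0$ and $G_N$ be its ends. For $0<i<N$, let $G_i$ be its first point with $\max S\ge\mu_i$. Then

$$\min S(G_i)\le\mu_i\le\max S(G_i),\qquad\sum_id(G_i,G_{i+1})\le\ell.$$

The associated *staircase* of pairs $(\mu,G)$ alternates two kinds of step. In a *center step*, $\mu$ moves from $\mu_i$ to $\mu_{i+1}$ with $G=G_i$. In a *distribution step*, $G$ moves from $G_i$ to $G_{i+1}$ along the geodesic for $d$, with $\mu=\mu_{i+1}$. Write

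$$\langle g\rangle=(1+\kappa)\int g(x-\mu)\,dG(x).$$

All error terms below are uniform along the staircase and in $z$.

**LEMMA 6.** *At each point of the staircase there is a function $j$ with the following properties. The absolutely continuous part of $G$ has density at least*

$$\{1-O(1/N)\}(1-\varepsilon)\varphi(y)e^{j(y)}$$

*at $\mu+y$ for $|y|\le k$. Moreover, $\int_Jjg\varphi\ge0$ for every window $J$ of Lemma 3 and every nonnegative concave $g$ on $J$. In particular,*

$$\langle g1_J\rangle\ge\{1-O(1/N)\}\int_Jg\varphi.\tag{3.18}$$

PROOF. At $(\mu_i,G_i)$ the density bound holds without error for

$$j(y)=\max\{-sy-s^2/2,\ ty-t^2/2\},$$

where $s=\mu_i-\min S(G_i)$ and $t=\max S(G_i)-\mu_i$. Moving the center by at most $\theta/N$ causes the stated error. Along a geodesic, the root density is a combination of the two end root densities, with nonnegative coefficients whose sum is at least one. By the arithmetic–geometric mean inequality, the bound then holds for a convex combination of two such functions $j$.

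It remains to prove $\int_Jjg\varphi\ge0$ for the displayed $j$. If $st=0$, then $j\ge0$. Otherwise $j=st(Z-1/2)$, where

$$Z(y)=(y-m)^+/s+(m-y)^+/t,\qquad m=(t-s)/2.$$

Concavity gives $\int_Jg\ge\frac w2\max g$. By Lemma 4(c), the probability density proportional to $g\varphi1_J$ is therefore at most $1/(2B_{\rm MED})$. The set $\{Z\le r\}$ has length $r(s+t)\le2rB_{\rm MED}$, so it has probability at most $r$. Hence $Z$ has mean at least $1/2$. Finally, (3.18) follows from $e^j\ge1+j$. □

**LEMMA 7.** *$\Lambda(\theta(v))\ge\ell(v)$.*

PROOF. Write $\psi=\psi_{z(t)}(x-t)$, with $z(t)$ as in Section 3.3. Let $D_t(G)$ be the distance from $G$ to the set of distributions under which $\psi$ has mean zero, taken with the sign of $\int\psi\,dG$. It has Lipschitz constant one in $G$. We have $D_0\le0$ on $\mathscr F_0$ and $D_{\theta(v)}\ge0$ on $\mathscr F_{\theta(v)}$. It suffices to prove that $D$ decreases at rate at least $\sqrt I-O(1/N)$ during center steps.

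We use the dual form of the Hellinger projection onto a moment condition; see Kitamura, Otsu and Evdokimov (2013). Let $\lambda\in(-1/\beta,1/\alpha)$ minimize $\int(1+\lambda\psi)^{-1}dG$, with minimum $C\le1$. The minimum is interior because $G$ has mass on both sides of the window. The first-order condition shows that

$$dG^*=C^{-1}(1+\lambda\psi)^{-2}dG$$

is a probability distribution under which $\psi$ has mean zero. Its affinity with $G$ is $\sqrt C$, and by the Cauchy–Schwarz inequality no such distribution has larger affinity. With $s^2=\int\psi^2dG^*$, it follows that

$$C=\cos^2(D/2),\qquad\tan(D/2)=\lambda s.$$

The function $C$ is locally Lipschitz in $t$, and $\dot C=-\lambda C\int\dot\psi\,dG^*$ almost everywhere. Thus $\dot D=s^{-1}\int\dot\psi\,dG^*$ almost everywhere on $\{D\ne0\}$.

On $J$ we have $e^j(1+\lambda y)^{-2}\ge1+j-2\lambda y$. The function $\nu$ is concave on $J$, and it is nonnegative by Lemma 4(a). Lemma 6 and the orthogonality (3.13) give, whatever the value of $\lambda$,

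$$(1+\kappa)\int\nu\,dG^*\ge\int\nu\varphi-O(1/N).$$

Now compare the integrals of (3.12) under $G^*$ and under $F_z$. The score $\psi$ has mean zero under both, and $\langle\dot\psi+\psi^2/2\rangle_z=-Q/2$. Hence

$$\int\dot\psi\,dG^*\le-\tfrac12\{s^2+I-O(1/N)\}\le-s\{\sqrt I-O(1/N)\}.\tag{3.19}$$

This is the required rate where $D\ne0$. For large $N$, it also shows that the zeros of $D$ within a center step form an interval. On that interval $G^*=G$ and $\int\psi\,dG=0$, so by (3.19) the interval is at most a point. Summing over the staircase gives $\ell\ge\ell(v)-O(1/N)$. □

Lemma 7 will cover all $\theta\ge\theta(v_1)$. Smaller displacements need a separate bound.

**LEMMA 8.** *For every $\theta>0$, $\ \theta-\sqrt{v_1}\,\Lambda(\theta)\le\int_0^\kappa\gamma_{v_1}(z)\,dz$.*

PROOF. Take $v=v_1$. Put $h(z)=\int_{\kappa/2}^z\gamma$ and $A_z=\langle\psi_z\rangle/a$, and define

$$W(\mu,G)=\begin{cases}\mu+\min_{z\ge\kappa/2}\{h(z)+\max(A_z,0)\},&A_{\kappa/2}\ge0,\\ \mu+\max_{z\le\kappa/2}\{h(z)+\min(A_z,0)\},&A_{\kappa/2}\le0.\end{cases}$$

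Both expressions equal $\mu$ when $A_{\kappa/2}=0$. On $\mathscr F_\mu$ we have $A_\kappa\le0\le A_0$, so $|W-\mu|\le h(\kappa)$ there. Thus $W$ increases by at least $\theta-2h(\kappa)$ along the staircase. We now bound the increase of the first expression. The second is handled by reflection.

Consider a distribution step. When $z\ge\kappa/2$ and $A_z\ge0$, equations (3.6) and (3.18) give $\langle\psi_z^2\rangle\le Q+O(1/N)$. The derivative of $\int\psi_z\,dG$ with respect to arc length is at most $(\int\psi_z^2dG)^{1/2}$ in absolute value. Hence each $\max(A_z,0)$, and therefore $W$, has Lipschitz constant $\sqrt{v_1}+O(1/N)$.

In a center step $A_{\kappa/2}$ is decreasing, so it is nonnegative on a subinterval. Start there with a minimizing $z$. Keep $z$ fixed until $A_z\le0$. Then let $dz/d\mu=-1/\gamma$ until $z=\kappa/2$, and keep $z$ fixed afterward. We follow the quantity $\mu+h(z)+\max(A_z,0)$, which equals $W$ at the start and is always at least $W$.

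In the first and third phases its derivative is $1-\langle1_J\rangle/a\le O(1/N)$, by (3.18). In the second phase $\mu+h(z)$ is constant, and (3.11) applies with $\omega=1/(\rho\gamma)$. There $\langle\dot\psi\rangle_z=0$, and

$$\omega e+1-\omega=\omega\{e-(1-\rho\gamma)\}\ge0\quad\text{on }J$$

by Lemma 4(b). Thus (3.18) gives

$$\frac{d}{d\mu}\langle\psi\rangle\le\frac{\omega(e_+-e_-)}w\langle\psi\rangle+O(1/N).$$

This phase starts with $\langle\psi\rangle\le0$, so Gronwall's inequality gives $\max(A_z,0)=O(1/N^2)$ throughout it.

Each center step therefore increases $W$ by at most $O(1/N^2)$. Summation gives $\theta-2h(\kappa)\le\sqrt{v_1}\,\ell+O(1/N)$, and $2h(\kappa)=\int_0^\kappa\gamma$ by symmetry. □

We can now prove our main result.

**THEOREM 2.** *Let $0<\varepsilon\le0.1$ and $v_H<v\le v_1$. Among all translation equivariant estimates with $V(T)\le v$, the smallest maximum bias is attained and equals*

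$$B^*(v)=\frac12\int_0^\kappa\frac{\alpha+\beta}{\Phi(\beta)-\Phi(-\alpha)}\,dz,$$

*where $\alpha$ and $\beta$ are determined at each $z$ by (3.2) and $AV(z,\rho)=v$.*

PROOF. Lemma 5 and the equality in (3.17) give $\sup_\theta\{\theta-\sqrt v\,\Lambda(\theta)\}\ge\int\gamma_v$.

If $\theta\ge\theta(v_1)$, continuity and Lemma 3(iv) give $\theta=\theta(v')$ for some $v'\in(v_H,v_1]$. Lemma 7 and (3.17) then give $\theta-\sqrt v\,\Lambda(\theta)\le\int\gamma_v$.

If $\theta<\theta(v_1)$, Lemma 8 gives

$$\theta-\sqrt v\,\Lambda(\theta)\le\theta-\sqrt{v/v_1}\,\Big(\theta-\int\gamma_{v_1}\Big).$$

The right side is nondecreasing in $\theta$. At $\theta(v_1)$ it equals $\theta(v_1)-\sqrt v\,\ell(v_1)$, which is at most $\int\gamma_v$ by (3.17). The result follows from Theorem 1. □

By Lemma 3(ii), $B^*$ is strictly decreasing on $(v_H,v_1]$. Every tightening of the variance bound in this range therefore costs bias.

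## 4. Comparison with M-estimates.

### 4.1. *Consequences of the formula.*

As in Martin and Zamar (1993), a monotone M-estimate is one with a continuous, odd, bounded, nondecreasing and nonconstant score.

**COROLLARY.** *Let $\varepsilon\le0.1$.*

(i) *If $v_H<v\le v_1$, every monotone M-estimate with $V(T)\le v$ has $B(T)>B^*(v)$.*

(ii) *Fix $v\in(1,\pi/2)$, and let $c$ be the tuning constant of the Huber estimate with variance $v$ at $\Phi$. Then $B^*(v)/\varepsilon\to c/\{2\Phi(c)-1\}$ as $\varepsilon\to0$.*

(iii) *If $v\ge v_1$, then $B_{\rm MED}\le B^*(v)\le e^{4\kappa^2}B_{\rm MED}$.*

PROOF. (i) Let $\zeta$ be the score and put $g(t)=\int\zeta(y+t)\varphi(y)\,dy$. The value $t(z)$ of the estimate at $F_z$ solves $g(t)=(2z-\kappa)\zeta(\infty)$. Put $\chi(y)=\zeta(y-t(z))/g'(t(z))$. Then $\int y\chi\varphi=1$ and $t'(z)=\chi(\infty)-\chi(-\infty)$.

Replace the atoms of $F_z$ by the normal laws $N(\pm m,1)$. The M-estimate is then asymptotically normal with the usual variance [Huber (1981), Section 3.2]. Letting $m\to\infty$ gives $(1+\kappa)\langle\chi^2\rangle_z\le v$ and $B(T)\ge t(\kappa)$.

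For $z\ne\kappa/2$, the function $\chi$ vanishes at $t(z)\ne0$, whereas $\psi_z$ vanishes only at zero. Lemma 3(ii) therefore gives $t'(z)>\gamma_v(z)$. Integrate over $[\kappa/2,\kappa]$.

(ii) As $\varepsilon\to0$, we have $v_H\to1$. The function $AV(z,\rho)$ converges to the Gaussian variance of the Huber estimate with constant $L^{-1}(\rho)$, uniformly in $z$ and locally uniformly in $\rho$. The limit is strictly increasing in $\rho$, so $\gamma_v(z)\to2c/\{2\Phi(c)-1\}$ uniformly.

(iii) At $v_1$ we have $w/2\le4.5\kappa$ and $u\le0.153w/2$. By (3.9), $\gamma_{v_1}\le\sqrt{2\pi}\,e^{4\kappa^2}$. Now use $B^*(v)\le B^*(v_1)$ and $B_{\rm MED}\ge\kappa\sqrt{\pi/2}$. □

The limit in (ii) is Hampel's optimal gross-error sensitivity. Under a uniform variance constraint, his bound thus holds in the limit for estimates with no smoothness at all.

### 4.2. *Numerical results.*

Table 1 compares three Huber estimates with the optimum. In each row, $v$ is the asymptotic variance of the Huber estimate when the contamination is at $+\infty$. The values of $B^*(v)$ are approximations obtained by applying Simpson's rule to (1.2).

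TABLE 1. *Maximum bias, with the excess over $B_{\rm MED}$ in parentheses*

| $\varepsilon$ | Tuning constant | $v$ | Huber estimate | $B^*(v)$ |
|---|---|---|---|---|
| 0.05 | 1.345 | 1.266 | 0.086 (31%) | 0.079 (20%) |
| 0.10 | 1.14 | 1.534 | 0.170 (22%) | 0.151 (8%) |
| 0.10 | 0.76 | 1.569 | 0.153 (10%) | 0.147 (5%) |

In these examples, roughly one third to two thirds of the excess bias of the Huber estimate can be removed without raising the maximum variance. The remainder is unavoidable.

## 5. Concluding remarks.

The referee's example in Martin and Zamar (1993) escapes the trade-off because variance is constrained at a single distribution. A uniform constraint limits how quickly an estimate can change along every path in the model, and Theorem 1 shows that this is the only obstruction.

The restrictions $\varepsilon\le0.1$ and $v\le v_1$ enter through Lemmas 3 and 4, and we do not claim that they are sharp. Outside this range Theorem 1 still holds, but we have not evaluated its formula exactly.

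The estimate in Theorem 1 is an existence construction which depends on $\varepsilon$ and $v$. We have not shown it to be asymptotically normal or easy to compute. A simple estimate attaining (1.2), and the corresponding result for unknown scale, remain to be found.
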